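\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tP}{\widetilde P}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\spn}[1]{|#1|_{\mathrm{span}}}
\numberwithin{equation}{section}

\title{The Effective Horizon of Distributionally Robust RL:\\ Exact Reduction to Nominal MDPs and\\ Sample Complexity on Arbitrary State Spaces}
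\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust dynamic programming nests an adversarial optimization inside each of the roughly $H=1/(1-\gamma)$ steps of a discounted problem. We show that the amount of nesting actually needed is governed by $\theta=\delta H$, where $\delta$ is the ambiguity radius. For Kullback--Leibler (KL), $\chi^2$ and total variation sets of any radius, the exact robust value and a robust optimal policy can be obtained to accuracy $\eps$ by solving $O(K)$ ordinary Markov decision processes that differ only in their rewards. Here $K=1+\log(1/\eps)/\log(1+1/\theta)$, and this number of rounds is optimal under oracle access to the ambiguity sets. Two consequences follow. First, finite KL-robust problems can be solved in time polynomial in $\theta$ and $\log H$. Second, KL-robust policy evaluation from a simulator, on a state space of any size and at any fixed small accuracy, has sample complexity polynomial in $H$ if and only if $\delta=O(1-\gamma)$. For $\theta$ below an absolute constant, we prove that this sample complexity is $\exp\{\Theta(\theta/\eps+K\log(H/\eps))\}$. We also find the exact radii at which the first-order robust Bellman equation of Wang and Zhang loses uniqueness and existence.
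\end{abstract}

\section{Introduction}

We study discounted Markov decision processes (MDPs) whose transition kernel is only known to lie near a nominal kernel $P_0$. In the robust MDP formulation \cite{Iyengar,Nilim}, a policy $\pi$ is scored by
\begin{equation}\label{eq:value}
V^\pi(s):=\inf_{P\in\cP}\E_s^{\pi,P}\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\Big],
\end{equation}
where $\cP$ allows a perturbation of divergence at most $\delta$ at each state-action pair.

Distributionally robust reinforcement learning (DRRL) is hard to scale because the infimum acts at every time step. With effective horizon $H=1/(1-\gamma)$, the robust value is a composition of about $H$ nonlinear expectations. A nominal policy can be evaluated on any state space by averaging rollouts, whereas the direct robust analogue is a simulation tree of size exponential in $H$. Similarly, a finite nominal MDP is a linear program and can be solved in time polynomial in $\log H$, whereas the standard bounds for robust value and policy iteration are polynomial in $H$.

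Wang and Zhang \cite{WZ} asked whether this min-max structure can be avoided when $\delta$ is small. They replace the KL-robust functional by a mean minus a multiple of a standard deviation, and they learn the resulting fixed point by stochastic approximation. Their approximation carries a bias of order $\delta$, and their theory requires $\delta=O(H^{-2})$. They leave a sharp approximation theory as an open problem. This raises a broader question: how much of the difficulty of the \emph{exact} robust problem disappears when the ambiguity is small, and how small must it be?

We answer this question in terms of two quantities,
\begin{equation}\label{eq:K}
\theta:=\delta H\qquad\text{and}\qquad K:=1+\frac{\log(1/\eps)}{\log(1+1/\theta)}\ \le\ 1+(1+\theta)\log(1/\eps),
\end{equation}
where $\eps$ is the target accuracy and values are normalized to $[0,1]$. The parameter $\theta$ is the adversary's total budget over one effective horizon. Our results show that the nonlinear part of a robust MDP has horizon $1+\theta$.

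First, the exact robust control problem reduces to $O(K)$ ordinary MDPs (Theorem~\ref{thm:reduction}). They share the nominal dynamics, extended by a counter, and differ only in their rewards. The robust functional is evaluated only between solves. For $\delta=O(1-\gamma)$ this takes $O(\log(1/\eps))$ rounds, whatever the horizon. An oracle lower bound shows that the order $K$ is optimal (Theorem~\ref{thm:rounds}). The reduction yields a polynomial-time algorithm for finite KL-robust MDPs whenever $\theta$ is polynomially bounded, even if $H$ is exponentially large (Corollary~\ref{cor:poly}).

Second, we characterize the cost of KL-robust policy evaluation with no assumption on the size or structure of the state space (Theorem~\ref{thm:samples}). For fixed $\theta$ and $\eps$, it takes $H^{O(K)}$ samples, and a polynomial in $H$ is impossible when $\theta\to\infty$. For small $\theta$, our upper and lower bounds match, up to a constant factor in the exponent, jointly in $H$, $\delta$ and $\eps$.

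Third, the equation of \cite{WZ} is uniquely solvable for every MDP if and only if $\gamma^2(1+2\delta)<1$ (Theorem~\ref{thm:firstorder}). Its range of validity is therefore also $\delta\asymp1-\gamma$.

The reduction rests on the observation that the adversary acts only through the martingale increments of a value function, whose variances sum to $O(1)$. With control, this holds only along nearly optimal policies. We therefore measure errors in a way that credits each policy for its own suboptimality, and we prove contraction in that measure. The sample lower bound composes instances that look alike to a simulator but offer the adversary different numbers of opportunities to act.

\subsection{Literature Review}

\paragraph{Distributionally robust reinforcement learning.}
Sample complexity bounds for tabular DRRL grow with the number of states; see \cite{Shi} and, for KL sets, \cite{WDBZ}. The scales $(1-\gamma)^2$ and $1-\gamma$ both appear in the bounds of \cite{WDBZ}. Large state spaces are usually handled by function approximation, as in \cite{LHKL}. Robust tree search \cite{Dam,Shazman} avoids approximation assumptions but, like sparse sampling \cite{KMN}, branches at every time step. We know of no earlier bound for the exact KL-robust value that is polynomial in $H$, free of any assumption on the state space, and valid for all $\delta=O(1-\gamma)$. For planning, see \cite{HMZ,HPW} on policy iteration and \cite{GCP} on convex formulations. Writing robustness as a value-dependent reward penalty follows \cite{DGM}. The one-step KL expansion used in \cite{WZ} is due to Lam \cite{Lam}.

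\paragraph{Nonlinear Monte Carlo.}
Our iteration is a controlled, discrete analogue of Picard iteration in weighted norms for backward stochastic differential equations \cite{PP,BD}, which model ambiguity in \cite{CE}. Its variance estimate is a form of the total variance argument of \cite{AMK}, and the counter is a randomized horizon as in \cite{Carr}. Multilevel Picard methods treat gradient-dependent parabolic equations by exploiting the Brownian structure \cite{HJK}. Goldberg and Chen \cite{GC} obtain a rapidly truncated nested expansion for optimal stopping, and \cite{SW} treats nested expectations of fixed depth.

\paragraph{Query lower bounds.}
Our composition lemma uses the coupling of Maurer, Pietrzak and Renner \cite{MPR}, in the manner of the conflict complexity method \cite{GLSS}. The bound on rounds follows the one-layer-per-round strategy of Nemirovski \cite{Nem}.

\section{Divergence Constrained Robust MDP}

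The state space $\cS$ is finite or countably infinite, the action space $\cA$ is finite, and $\cZ:=\cS\times\cA$. Let $\gamma\in[1/2,1)$, $h:=1-\gamma$ and $H:=1/h$. Rewards are known and lie in $[0,h]$, so values lie in $[0,1]$. Accuracy $\eps\in(0,1/2]$ thus corresponds to accuracy $\eps H$ for rewards in $[0,1]$. We write $P_z:=P_0(\cdot|z)$, $Pf$ for the mean of $f$ under $P$, and $\spn f:=\sup f-\inf f$. The ambiguity set is SA-rectangular, $\cP=\prod_z\cP_z$, and $\delta>0$.

\begin{assumption}\label{ass:hel}
Each $\cP_z$ contains $P_z$, and every $P\in\cP_z$ satisfies $\sum_s\big(\sqrt{P(s)}-\sqrt{P_z(s)}\big)^2\le\delta$.
\end{assumption}

This squared Hellinger distance is at most the KL divergence, the $\chi^2$ divergence and the $\ell_1$ distance. Balls of radius $\delta$ in any of the three therefore qualify. Our main example is the KL ball $\{P:D_{\mathrm{KL}}(P\|P_z)\le\delta\}$.

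Let $V^*:=\sup_\pi V^\pi$, where the supremum is over randomized history-dependent policies. By \cite{Iyengar}, $V^*$ and $Q^*$ form the unique bounded solution of
\begin{equation}\label{eq:bellman}
Q^*(z)=r(z)+\gamma\inf_{P\in\cP_z}PV^*,\qquad V^*(s)=\max_aQ^*(s,a),
\end{equation}
and the associated operator is a monotone $\gamma$-contraction in $\norm\cdot$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in our theorems are absolute.

\section{The Exact Range of the First-Order Bellman Equation}

In this section $\cS$ is finite and the sets are KL balls. For $U:\cZ\to\mathbb R$, let $\mu[U](z)$ and $\sigma[U](z)$ be the mean and standard deviation of $\max_aU(\cdot,a)$ under $P_z$. The approximate operator of \cite{WZ} is
\[
\cR[U]:=r+\gamma\mu[U]-\gamma\sqrt{2\delta}\,\sigma[U].
\]
It is analyzed there under the condition $\gamma(1+\sqrt{2\delta})<1$. The sharp conditions are as follows.

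\begin{theorem}\label{thm:firstorder}
Let $L:=\gamma\sqrt{1+2\delta}$.
\begin{enumerate}
\item[(i)] $\cR$ has a fixed point for every finite MDP if and only if $\gamma+L<2$.
\item[(ii)] $\cR$ has a unique fixed point $U^*$ for every finite MDP if and only if $L<1$. In that case $\cR$ is an $L$-contraction in $\norm\cdot$, and $\norm{U^*-Q^*}\le2\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:firstorder}. As $\gamma\to1$, uniqueness is lost at $\theta\approx1$ and existence at $\theta\approx2$. For $\gamma=0.7$, part (ii) covers the whole range $\delta\le0.5$ explored numerically in \cite{WZ}. The next section removes both the bias and the restriction on $\theta$.

\section{An Exact Reduction to Nominal MDPs}

Equation \eqref{eq:bellman} is a nominal Bellman equation whose reward is reduced by the penalty $\gamma(P_zV^*-\inf_PPV^*)$. We freeze the penalty at the current estimate, solve the resulting nominal MDP, and repeat. When $\theta$ is not small, we stabilize this iteration by adding a counter to the state.

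\subsection{Clocked Model}

Fix an integer $J\ge1$ and a rate $\lambda\in[0,\gamma]$. The clocked model has states $x=(s,j)\in\cS\times\{1,\dots,J\}$ and a terminal state $\dagger$. We identify $(s,0)$ with $\dagger$, and all value functions vanish there. At $y=((s,j),a)$, with $z=(s,a)$, the reward is $r(z)$ and the adversary chooses $P\in\cP_z$. A successor $s'\sim P$ is drawn, and the process moves to
\[
(s',j),\quad(s',j-1),\quad\dagger\qquad\text{with probabilities}\qquad\gamma-\lambda,\quad\lambda,\quad h,
\]
independently of $s'$. The \emph{nominal} clocked MDP has $P=P_z$. For $J=1$ and $\lambda=0$ we recover the original discounted model.

\begin{definition}
For bounded $V$ and $y=((s,j),a)$, the robustness penalty is
\begin{equation}\label{eq:penalty}
\Gamma[V](y):=P_zf-\inf_{P\in\cP_z}Pf,\qquad f:=(\gamma-\lambda)V(\cdot,j)+\lambda V(\cdot,j-1).
\end{equation}
\end{definition}

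\subsection{Nominal Reward Iteration}

\begin{algorithm}[ht]
\caption{Nominal Reward Iteration (NRI)}\label{alg:nri}
\DontPrintSemicolon
\KwIn{Number of solves $k$; clock length $J$; clock rate $\lambda$.}
\textbf{Initialize:} $V_0\leftarrow0$.\;
\For{$i=1,\dots,k$}{
Compute the penalty $c_i\leftarrow\Gamma[V_{i-1}]$.\;
Solve the nominal clocked MDP with reward $r-c_i$. Let $V_i$ be its optimal value and $\pi_i$ an optimal stationary deterministic policy.\;
}
\Return{$\widehat V:=V_k(\cdot,J)$ and $\pi_k$}
\end{algorithm}

The policy $\pi_k$ defines a policy $\widehat\pi$ in the original MDP. It starts a counter at $J$, lowers it by one with probability $\lambda/\gamma$ after each step, and follows $\pi_k$ until the counter reaches zero. Afterwards it acts arbitrarily.

\begin{theorem}\label{thm:reduction}
Suppose Assumption~\ref{ass:hel} holds.
\begin{enumerate}
\item[(i)] If $\theta\le2^{-10}$, take $J=1$ and $\lambda=0$. Then
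\[
\norm{\widehat V-V^*}\le(16\sqrt\theta)^k,\qquad\norm{V^*-V^{\widehat\pi}}\le12\,(16\sqrt\theta)^k.
\]
\item[(ii)] For any $\delta$, take $J=k$ and $\lambda=\min\{\gamma,2^{12}\delta\}$, and let $\varrho:=\lambda/(h+\lambda)$. Then
\[
\norm{\widehat V-V^*}\le2\varrho^{k/2},\qquad\norm{V^*-V^{\widehat\pi}}\le4\varrho^{k/2}.
\]
\end{enumerate}
In both cases, $k=O(K)$ nominal solves make both errors at most $\eps$.
\end{theorem}

Appendix~\ref{app:reduction} proves an extension that allows errors in the penalties. Part (i) is an expansion of the robust value to all orders in $\sqrt\delta$. The first solve is the nominal problem. The second has error $O(\theta)$, like the first-order equation, and each further solve gains a factor $O(\sqrt\theta)$.

\subsection{Optimality and Running Time}

Consider an algorithm that knows $(r,P_0,\gamma,\delta)$ and accesses the ambiguity sets only through queries $f\mapsto(\inf_{P\in\cP_z}Pf)_{z\in\cZ}$. A \emph{round} is a batch of such queries. Robust value iteration uses $O(H\log(1/\eps))$ rounds. NRI uses $k-1$ rounds of $J$ queries each.

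\begin{theorem}\label{thm:rounds}
Let $\delta\le2$, and let the integer $q\ge0$ satisfy $q+1<\log(1/(2\eps))/\log(1+4/\theta)$. No randomized algorithm using $q$ rounds of $\mathrm{poly}(|\cS|)$ queries can approximate $V^*$ within $\eps$ in $\norm\cdot$, with probability $2/3$, on all finite instances satisfying Assumption~\ref{ass:hel}.
\end{theorem}

The proof is in Appendix~\ref{app:rounds}. Since each nominal solve is a linear program, the reduction also bounds the running time.

\begin{corollary}\label{cor:poly}
For a finite KL-robust MDP with rational data, an $\eps$-optimal stationary deterministic policy can be computed in time polynomial in the input length, $\theta$ and $\log(1/\eps)$.
\end{corollary}

Here $\gamma$ is part of the input, so $H$ may be exponential in the input length. For $\delta\ge\log2$, a state with two equally likely successors gives the adversary a free choice between them. Replacing $\theta$ by $\log\theta$ in the corollary would therefore solve the discounted games of \cite{ZP} in polynomial time.

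\section{Sample Complexity on Arbitrary State Spaces}

We now take the sets to be KL balls and suppose that $P_0$ is available only through a generative model. Let $N$ be the smallest number of samples with which some algorithm estimates $V^\pi(s_0)$ within $\eps$, with probability $2/3$, for every MDP, every given stationary deterministic policy $\pi$ and every given state $s_0$. Thus $N$ depends only on $(H,\delta,\eps)$. In particular, it does not depend on the number of states or on a minimal transition probability.

\begin{theorem}\label{thm:samples}
There is an absolute constant $C_0$ such that the following hold whenever $H$, $1/\delta$ and $1/\eps$ are at least $C_0$.
\begin{enumerate}
\item[(i)] If $\theta\le2^{-10}$, then
\[
\log N=\Theta\Big(\frac\theta\eps+K\log\frac H\eps\Big).
\]
\item[(ii)] For every $\theta$,
\[
\log N=O\Big(\frac{K\theta}\eps+K\log\frac H\eps\Big)\qquad\text{and}\qquad\log N=\Omega\Big(\frac\theta\eps\Big).
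\]
If $\delta\le H^{-2/3}$, then also $\log N=\Omega\big(K\log H/\log^2(2+\theta)\big)$.
\end{enumerate}
The lower bounds hold already for finite state spaces.
\end{theorem}

The proof is in Appendix~\ref{app:samples}. Fix $\eps$ and let $H\to\infty$. If $\theta$ stays bounded, then $N$ is polynomial in $H$. If $\theta\to\infty$, then $N$ is superpolynomial: either $\delta\le H^{-2/3}$ and the last bound applies with $K\ge\theta\log(1/\eps)$, or $\theta\ge H^{1/3}$. Hence \emph{robust policy evaluation is polynomial in the horizon exactly when $\delta=O(1-\gamma)$}.

The two terms in part (i) have different causes. The term $\theta/\eps$ is the cost of finding rare transitions that a KL adversary can amplify. The term $K\log(H/\eps)$ is the cost of nesting. It shows that, for fixed $\theta$, the degree of the polynomial in $H$ must grow like $\log(1/\eps)$.

\subsection{The Estimator}\label{sec:estimator}

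Fixing $\pi$ leaves a single action at each state, so each nominal solve in NRI can be replaced by rollouts. For a law $F$ on $\mathbb R$ with quantile function $F^{-1}$, and a truncation level $\Lambda\ge e$, define
\begin{equation}\label{eq:trunc}
\Gamma^\Lambda(F):=\sup\Big\{\int_0^1(1-w)F^{-1}:\ 0\le w\le\Lambda,\ \int_0^1w=1,\ \int_0^1w\log w\le\delta\Big\}.
\end{equation}
Set $\widehat V_0:=0$. For $i\ge1$, define two procedures, using fresh randomness in every call.

\smallskip\noindent\textbf{Penalty estimate $\widehat c_i(s,j)$.} Draw $n_i$ nominal successors $s'$ of $s$. For each, compute $(\gamma-\lambda)\widehat V_{i-1}(s',j)+\lambda\widehat V_{i-1}(s',j-1)$. Return $\Gamma^{\Lambda_i}$ of the empirical law of these numbers.

\smallskip\noindent\textbf{Value estimate $\widehat V_i(x)$.} Run $M_i$ nominal trajectories $(X_t)$ of the clocked model from $x$ until $\dagger$. Return the average of $\sum_t\big(r(X_t)-\widehat c_i(X_t)\big)$.

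\smallskip
The output is $\widehat V_k(s_0,J)$. The recursion has depth $k=O(K)$, and it stores neither a model nor a value table.

\section{Conclusion}

The nonlinearity of a robust MDP is measured by the adversary's total budget $\delta/(1-\gamma)$. When this budget is bounded, the exact robust problem reduces to logarithmically many ordinary ones. It can then be solved in polynomial time on finite state spaces, and a policy can be evaluated with polynomially many samples in $H$ on any countable state space.

Some limitations remain. The constants are large and have not been optimized. For large $\theta$, the bounds on the degree in Theorem~\ref{thm:samples} differ by a factor $\log^2\theta$, and the rare-event terms differ by a factor $K$. Theorem~\ref{thm:rounds} concerns the class in Assumption~\ref{ass:hel}, rather than the KL ball alone. Finally, Theorem~\ref{thm:samples} concerns evaluation. Unrestricted control on unstructured state spaces is exponential in $H$ even without robustness \cite{KMN}, so there the reduction must be paired with a nominal solver that exploits structure.

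\appendix

\section{Proof of Theorem~\ref{thm:firstorder}}\label{app:firstorder}

Let $b:=\sqrt{2\delta}$ and $\bar L:=(\gamma+L)/2$. Note that $\bar L=\gamma\max_{m\in[0,1]}\{m+b\sqrt{m(1-m)}\}$.

\paragraph{Existence.}
Suppose $\bar L<1$, and let $w:=h/(1-\bar L)$. A random variable in $[1-w,1]$ with mean $1-mw$ has standard deviation at most $w\sqrt{m(1-m)}$. Hence $U\in[1-w,1]^{\cZ}$ implies
\[
1-w=\gamma-\bar Lw\le\cR[U]\le1.
\]
Brouwer's theorem gives a fixed point with span at most $w$.

Suppose $\bar L\ge1$, and let $m$ attain the maximum above. Take an absorbing state with reward $h$, whose value must be $1$. Add a state with reward $0$ that stays put with probability $m$ and is absorbed otherwise. Its value $1-w$ must satisfy
\[
w=h+\gamma\big(mw+b\sqrt{m(1-m)}\,|w|\big).
\]
The right side equals $h+\bar Lw>w$ if $w\ge0$, and it exceeds $\gamma mw\ge w$ if $w<0$. So there is no fixed point.

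\paragraph{Uniqueness.}
Let $D:=\max_aU(\cdot,a)-\max_aU'(\cdot,a)$. The standard deviation is a seminorm, so Cauchy--Schwarz gives
\[
|\cR[U]-\cR[U']|(z)\le\gamma\Big(|P_zD|+b\sqrt{\mathrm{Var}_{P_z}(D)}\Big)\le L\sqrt{P_zD^2}\le L\norm{U-U'}.
\]
Thus $\cR$ is a contraction when $L<1$.

If $L\ge1$, continuity gives $m\in[0,1]$ with $\gamma(m+b\sqrt{1-m^2})=1$. Take one action and states $(i,d)\in\{0,1\}\times\{\pm1\}$. From $d=1$, move to $(1,d')$ with $\E d'=m$. From $d=-1$, move to $(0,d')$ with $\E d'=-m$. Let $U(i,d):=-id$ and $D(i,d):=d$. Substitution gives $\cR[U+D]-\cR[U]=D$. Choose $r$ so that $U$ is a fixed point; then so is $U+D$. For $\alpha>0$, replacing $r$ by $\alpha r+h\beta$ maps each fixed point $U$ to $\alpha U+\beta$. The rewards can therefore be placed in $[0,h]$.

\paragraph{Error bound.}
The argument in Appendix~B of \cite{WZ} shows that, for a KL ball and any function $f$,
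\[
\Big|\inf_{P\in\cP_z}Pf-P_zf+\sqrt{2\delta\,\mathrm{Var}_{P_z}(f)}\Big|\le\delta\spn f.
\]
It is written there for $f=\max_aU^*(\cdot,a)$, but uses no property of that function. Contraction of \eqref{eq:bellman} then gives $\norm{U^*-Q^*}\le\theta\spn{U^*}$. If $L<1$, then $1-\bar L>h/2$, and the existence argument gives $\spn{U^*}\le2$. \qed

\section{Proof of an Extension of Theorem~\ref{thm:reduction}}\label{app:reduction}

We work in the clocked model. Let $\tP_y$ be its nominal transition law, including the mass at $\dagger$, and let $\sigma_y(D)$ be the standard deviation of $D$ under $\tP_y$. Call $\cS\times\{j\}$ \emph{layer} $j$, and let $\cX_j$ be the union of layers $1,\dots,j$.

Expectations $\E_x^\pi$ are nominal, policies are stationary and deterministic, and $Y_t$ is the state-action pair at time $t$. Sums over $t$ stop at $\dagger$. The expected lifetime is at most $H$, and the expected time in any one layer is at most $\tau:=1/(h+\lambda)$.

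The robust Bellman operator of the clocked model is a monotone $\gamma$-contraction. Let $\tV$ be its fixed point, which takes values in $[0,1]$. For $y=(x,a)$, define the action gap
\[
\Delta(y):=\tV(x)-r(y)+\Gamma[\tV](y)-\tP_y\tV\ge0.
\]
At each state, some action has zero gap. For a bounded function $u$ of $y$, define
\begin{equation}\label{eq:measure}
e_j(u):=\sup_{x\in\cX_j}\sup_\pi\E_x^\pi\sum_t\Big(|u|-\frac\Delta2\Big)(Y_t),\qquad\cE(u):=\max_{1\le j\le J}4^{1-j}e_j(u).
\end{equation}
These numbers are finite and nonnegative.

\subsection{Contraction of the Penalty Error}

\begin{lemma}\label{lem:onestep}
For bounded $V,W$ and $y$ in layer $j$,
\[
|\Gamma[V]-\Gamma[W]|(y)\le2\sqrt\delta\,\sigma_y(V-W)+2\delta\sup_{\cX_j}|V-W|.
\]
\end{lemma}

\begin{proof}
Let $f$ be the function in \eqref{eq:penalty} built from $V-W$. The left side is at most $\sup_{P\in\cP_z}|(P-P_z)f|$. Pointwise,
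\[
P-P_z=(\sqrt P-\sqrt{P_z})^2+2\sqrt{P_z}(\sqrt P-\sqrt{P_z}).
\]
Summing against $f-P_zf$ and using Cauchy--Schwarz gives $|(P-P_z)f|\le2\delta\norm f+2\sqrt{\delta\,\mathrm{Var}_{P_z}(f)}$. Finally, $f(s')$ is the conditional mean of $V-W$ at the next state given $s'$. So $\mathrm{Var}_{P_z}(f)\le\sigma_y(V-W)^2$ and $\norm f\le\sup_{\cX_j}|V-W|$.
\end{proof}

\begin{lemma}\label{lem:contract}
Suppose $\delta\tau\le2^{-10}$, and let $\kappa:=16\sqrt{\delta\tau}\le1/2$. Let $V$ be the nominal optimal value for the reward $r-c$, where $c$ is bounded. Set $u:=\Gamma[\tV]-c$ and $u':=\Gamma[\tV]-\Gamma[V]$. Then
\[
|V-\tV|\le e_j(u)\ \text{ on }\cX_j,\qquad\cE(u')\le\kappa\,\cE(u),\qquad\cE(\Gamma[\tV])\le\kappa.
\]
\end{lemma}

\begin{proof}
Write $D:=V-\tV$ and $e_j:=e_j(u)$. Subtracting the two Bellman equations gives
\begin{equation}\label{eq:D}
D(x)=\max_a\{u(y)-\Delta(y)+\tP_yD\},\qquad\text{so}\qquad D(x)=\max_\pi\E_x^\pi\sum_t(u-\Delta)(Y_t).
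\end{equation}
Thus $D\le e_j$ on $\cX_j$. A policy with zero gaps gives $D\ge-e_j$ there.

\emph{Total variance along any policy.}
Fix $j$, a start $x_0\in\cX_j$ and a policy $\pi$, and let $G:=\E_{x_0}^\pi\sum_t\Delta(Y_t)$. Fix $i\le j$ and set $W:=e_i-D$, which lies in $[0,2e_i]$ on $\cX_i\cup\{\dagger\}$. By \eqref{eq:D}, $W(x)-\tP_yW\le(|u|+\Delta)(y)$ for every action. Hence, for $x\in\cX_i$,
\begin{align*}
\sigma_y(D)^2&=\tP_yW^2-W(x)^2+\big(W(x)-\tP_yW\big)\big(W(x)+\tP_yW\big)\\
&\le\tP_yW^2-W(x)^2+4e_i(|u|+\Delta)(y).
\end{align*}
Sum this from the first entry into $\cX_i$ until termination, and take expectations. The first two terms telescope to at most $W(\dagger)^2=e_i^2$. By the Markov property and \eqref{eq:measure}, the expected sum of $|u|$ over these times is at most $e_i+G/2$. Therefore
\begin{equation}\label{eq:totalvar}
\E_{x_0}^\pi\sum_{t\text{ in layer }i}\sigma_{Y_t}(D)^2\le5e_i^2+6e_iG.
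\end{equation}

\emph{Summing over layers.}
Lemma~\ref{lem:onestep}, Cauchy--Schwarz and \eqref{eq:totalvar} give
\[
\E_{x_0}^\pi\sum_{t\text{ in layer }i}|u'(Y_t)|\le2\sqrt{5\delta\tau}\,e_i+2\sqrt{6\delta\tau e_iG}+2\delta\tau e_i.
\]
The middle term is at most $2^{i-j-2}G+24\cdot2^{j-i}\delta\tau e_i$. Also, $2\sqrt{5\delta\tau}+26\delta\tau\le\kappa/2$. Summing over $i\le j$ and using $e_i\le4^{i-1}\cE(u)$, we obtain
\[
\E_{x_0}^\pi\sum_t|u'(Y_t)|\le\frac G2+\frac\kappa2\sum_{i\le j}2^{j-i}e_i\le\frac G2+\kappa\,4^{j-1}\cE(u).
\]
This proves $\cE(u')\le\kappa\cE(u)$.

\emph{Initial error.}
Since $\Gamma\ge0$, we have $\tV(x)-\tP_y\tV\le(r+\Delta)(y)$. The same variance identity gives $\sigma_y(\tV)^2\le\tP_y\tV^2-\tV(x)^2+2(r+\Delta)(y)$, whose expected sum is at most $2+2G$. So \eqref{eq:totalvar} holds with $\tV$ in place of $D$ and $1$ in place of $e_i$. Since $\Gamma[0]=0$ and $|\tV|\le1$, repeating the last step gives $\cE(\Gamma[\tV])\le\kappa$.
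\end{proof}

\begin{proposition}\label{prop:inexact}
Suppose $\delta\tau\le2^{-10}$. Run Algorithm~\ref{alg:nri} with any penalties satisfying $\norm{c_i-\Gamma[V_{i-1}]}\le h\xi_i$. Let $\tV^{\pi_k}$ be the robust value of $\pi_k$ in the clocked model. Then
\[
\norm{V_k-\tV}\le R_k\quad\text{and}\quad\norm{\tV-\tV^{\pi_k}}\le12R_k,\qquad R_k:=4^{J-1}\Big(\kappa^k+\sum_{i=1}^k\kappa^{k-i}\xi_i\Big).
\]
\end{proposition}

\begin{proof}
Let $u_i:=\Gamma[\tV]-c_i$. Changing $u$ by at most $h\xi$ at each point changes $\cE(u)$ by at most $\xi$. So Lemma~\ref{lem:contract} gives $\cE(u_1)\le\kappa+\xi_1$ and $\cE(u_i)\le\kappa\cE(u_{i-1})+\xi_i$. Hence $4^{J-1}\cE(u_k)\le R_k$, which implies the first bound.

Write $\pi:=\pi_k$, $u:=u_k$ and $u':=\Gamma[\tV]-\Gamma[V_k]$. The policy $\pi$ attains the maximum in \eqref{eq:D}. From any $x\in\cX_j$, its expected total gap $G$ therefore satisfies
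\[
-e_j(u)\le D(x)=\E_x^\pi\sum_tu(Y_t)-G\le e_j(u)-G/2,
\]
and so $G\le4e_j(u)$.

Now consider the model restricted to the actions of $\pi$. Its gaps vanish, so its version $\cE^\pi$ of \eqref{eq:measure} is a seminorm. The bound on $G$ gives
\[
\cE^\pi(u)\le3\cE(u),\qquad\cE^\pi(u')\le\cE(u')+2\cE(u)\le\tfrac52\cE(u).
\]
Let $v:=\Gamma[\tV^\pi]-c_k$ and $v':=\Gamma[\tV^\pi]-\Gamma[V_k]$. Since $V_k$ is also the nominal value of the restricted model, Lemma~\ref{lem:contract} gives $\cE^\pi(v')\le\cE^\pi(v)/2$. As $v=v'+u-u'$, it follows that $\cE^\pi(v)\le11\cE(u)$. The same lemma now gives $\norm{V_k-\tV^\pi}\le11R_k$.
\end{proof}

\subsection{Concluding Theorem~\ref{thm:reduction}}

In part (i), the clocked model is the original model and $\tau=H$. The claim is Proposition~\ref{prop:inexact} with $\xi_i=0$.

For part (ii), we first show that
\begin{equation}\label{eq:clock}
V^*(s)-\varrho^j\le\tV(s,j)\le V^*(s).
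\end{equation}
We have $(\gamma-\lambda)\varrho^j+\lambda\varrho^{j-1}=\varrho^j$, and $V^*-1\le0\le V^*$ at $j=0$. Hence the left side is a subsolution of the clocked robust Bellman equation and the right side is a supersolution. Monotonicity and contraction give \eqref{eq:clock}. Moreover, $V^{\widehat\pi}(s)\ge\tV^{\pi_k}(s,J)$, because rewards are nonnegative and every kernel in $\cP$ is available to the clocked adversary.

If $\lambda=2^{12}\delta$, then $\delta\tau=2^{-12}\varrho$ and $\kappa=\sqrt\varrho/4$. Thus $R_k=\varrho^{k/2}/4$, and both bounds follow from Proposition~\ref{prop:inexact} and \eqref{eq:clock}. If $\lambda=\gamma$, then $\Gamma[V]$ on layer $j$ depends only on $V$ on layer $j-1$. By induction, $c_i=\Gamma[\tV]$ and $V_i=\tV$ on $\cX_i$. So $V_k=\tV=\tV^{\pi_k}$, and \eqref{eq:clock} suffices.

Finally, $\log(1/(16\sqrt\theta))=\Omega(\log(1+1/\theta))$ in part (i). In part (ii), concavity gives $\log(1/\varrho)\ge2^{-12}\log(1+1/\theta)$. Hence $k=O(K)$ suffices in both cases. \qed

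\subsection{Proof of Corollary~\ref{cor:poly}}

For a KL ball, $\inf_{P\in\cP_z}Pf=\sup_{\alpha>0}\{-\alpha\log P_ze^{-f/\alpha}-\alpha\delta\}$. This one-dimensional concave problem can be solved by bisection \cite{Iyengar,Nilim}, in time polynomial in the input length and the number of bits of accuracy.

If $2^{12}\delta>\gamma$, then $H\le2^{13}\theta$, and rounded value iteration suffices. Otherwise let $\eps':=h\eps/4$. Use the parameters of Theorem~\ref{thm:reduction}(ii) with the least $k$ such that $2\varrho^{k/2}\le\eps'/2$, so that $k=O((1+\theta)\log(H/\eps))$. Compute each penalty within $h\eps'4^{-k}$. By Proposition~\ref{prop:inexact}, all iterates are bounded by $4^k$, so each penalty needs $O(k+\log(H/\eps))$ bits. Each nominal solve is then a linear program of polynomial size on $k|\cS|$ states. Proposition~\ref{prop:inexact} and \eqref{eq:clock} give $\norm{\widehat V-V^*}\le\eps'$.

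Choose actions greedily from a robust Bellman update of $\widehat V$ computed within $\eps'$. Each chosen action is within $4\eps'$ of maximizing $Q^*$, so the policy is $4H\eps'=\eps$ optimal. \qed

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

Let $p:=\delta/2$ and $\beta:=\gamma p/(h+\gamma p)\ge(1+4/\theta)^{-1}$. By hypothesis, there is a rational $\eta\in(0,1/2)$ with $(\beta(1-2\eta))^{q+1}>2\eps$.

\paragraph{Instances.}
Take one action and layers $0,\dots,q+1$ of $n$ states each, where $\eta n$ is an integer. Layer $j$ contains a set $T_j$ of size $\eta n$. The set $T_0$ is fixed, and the others are independent and uniform. Layer $0$ is absorbing and has no ambiguity. The reward is $0$ on $T_0$ and $h$ elsewhere.

A state in layer $j\ge1$ stays put with probability $1-p$. Otherwise it moves to layer $j-1$ according to a law $\nu$, which is nominally uniform. The adversary may choose any $\nu$ within total variation distance $\eta$ of uniform. At states in $T_j$, it may also choose the uniform law on $T_{j-1}$. Assumption~\ref{ass:hel} holds because $2p=\delta$.

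By induction, $1-V^*$ takes a value $w_j^+$ on $T_j$ and a smaller value $w_j^-$ on the rest of layer $j$, where
\[
w_0^+=1,\quad w_0^-=0,\qquad w_j^+=\beta w_{j-1}^+,\qquad w_j^-=\beta\big(2\eta w_{j-1}^++(1-2\eta)w_{j-1}^-\big).
\]
Thus $w_{q+1}^+-w_{q+1}^-=(\beta(1-2\eta))^{q+1}>2\eps$. An $\eps$-accurate output therefore determines $T_{q+1}$.

\paragraph{One layer per round.}
Consider a reference oracle that, in round $i$, ignores the adversary's extra option in all layers $j>i$. Fix the algorithm's random seed. Against this oracle, the queries of round $i$ depend only on $T_0,\dots,T_{i-1}$, and the output is independent of $T_{q+1}$.

Let $f$ be a query of round $i$, and let $j>i$. Let $F$ and $F_T$ be the distribution functions of $f$ under the uniform laws on layer $j-1$ and on $T_{j-1}$. The minimizing law in the total variation ball gives $f$ the distribution function $\min\{F+\eta,1\}$, from the minimum of $f$ on that layer onward. So the extra option does not change the answer if $F_T\le F+\eta$.

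Since $T_{j-1}$ is independent of $f$, Hoeffding's inequality for sampling without replacement shows that this fails with probability at most $ne^{-2\eta^3n}$. By a union bound over queries and layers, the true and reference oracles agree throughout with probability $1-o(1)$ as $n\to\infty$. The success probability is therefore at most $\binom n{\eta n}^{-1}+o(1)$. \qed

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

\subsection{Upper Bounds}

Let $F$ be the law of a bounded function $f$ under $P_z$. Realize the successor state on $(0,1)$ so that $f$ becomes $F^{-1}$. Conditioning a density on the successor preserves the constraints in \eqref{eq:trunc}, by Jensen's inequality. Hence $\Gamma^\Lambda(F)$ is the penalty of $f$ for the truncated ball $\{P\in\cP_z:P\le\Lambda P_z\}$, and $\Gamma^\infty(F)$ is its penalty for the full ball. Write $\Gamma^\Lambda[V]$ for the truncated version of \eqref{eq:penalty}.

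\begin{lemma}\label{lem:trunc}
The map $\Gamma^\Lambda$ is $\Lambda$-Lipschitz in the Wasserstein distance $W_1$. Moreover,
\[
0\le\Gamma^\infty(F)-\Gamma^\Lambda(F)\le\frac{\delta\spn f}{\log\Lambda}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $|1-w|\le\Lambda$ and $W_1$ is the $L^1$ distance between quantile functions. For the second, let $\phi(t):=t\log t-t+1$, and let $w$ be a density with $\int\phi(w)\le\delta$. Since $\phi(t)\ge(t-\Lambda)_+\log\Lambda$, we have $\int(w-\Lambda)_+\le\delta/\log\Lambda$. Remove this excess mass and redistribute it in proportion to $(1-w)_+$. As $\int(1-w)_+=\int(w-1)_+$ is at least the excess, the new density lies between $w$ and $1$ at each point. It is therefore feasible in \eqref{eq:trunc}. The objective changes by at most $\spn f$ times the mass moved.
\end{proof}

Consider the estimator of Section~\ref{sec:estimator}. Set $B:=4^J$, $\omega:=\eps/(16B)$, $\Lambda_{k+1}:=1$, and
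\[
n_i:=\big\lceil(2HB\Lambda_i/\omega)^2\big\rceil,\qquad M_i:=\big\lceil(10H^2B\Lambda_i\Lambda_{i+1}/\omega)^2\big\rceil.
\]
Let $c_i:=\E\widehat c_i$, $V_i:=\E\widehat V_i$, and $d_i^2:=\sup_x\mathrm{Var}(\widehat V_i(x))$. The function $V_i$ is exactly the nominal value for the reward $r-c_i$. So these deterministic functions form an inexact run of NRI.

\paragraph{Bias and variance.}
Suppose inductively that $\norm{V_{i-1}}\le B$ and $d_{i-1}\le\omega/(2H\Lambda_i)$. The empirical law of $n$ samples in $[-B,B]$ has expected $W_1$ error at most $B/\sqrt n$. Lemma~\ref{lem:trunc} therefore gives
\begin{equation}\label{eq:bias}
\norm{c_i-\Gamma^{\Lambda_i}[V_{i-1}]}\le\Lambda_i\big(d_{i-1}+B/\sqrt{n_i}\big)\le h\omega.
\end{equation}
It also bounds the $L^2$ norm of $\widehat c_i(x)$ by $2B\Lambda_i$. The length of a trajectory has second moment at most $2H^2$. Hence
\[
d_i\le5HB\Lambda_i/\sqrt{M_i}\le\omega/(2H\Lambda_{i+1}).
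\]
In both cases below, Proposition~\ref{prop:inexact} applies with all $\xi_l\le1$. It gives $\norm{V_i}\le1+\frac52\cdot4^{J-1}\le B$, which completes the induction.

\paragraph{Parameters for part (i).}
Take $J=1$, $\lambda=0$, the least $k$ with $\kappa^k\le\eps/8$, and
\[
\log\Lambda_i:=1+\frac{256\,\theta}{\eps}\Big(\frac23\Big)^{k-i}.
\]
By \eqref{eq:bias} and Lemma~\ref{lem:trunc}, we may take $\xi_i=\omega+8\theta/\log\Lambda_i$. The second term is at most $\min\{8\theta,(\eps/32)(3/2)^{k-i}\}$. Since $\kappa\le1/2$, the bias of the output is at most $\eps/8+2\omega+\eps/8\le\eps/2$. Moreover, $\sum_i\log\Lambda_i\le k+768\,\theta/\eps$.

\paragraph{Parameters for part (ii).}
Take $\Lambda_i=\Lambda$ for all $i\le k$, where $\log\Lambda:=1+8\theta/\eps$. By Lemma~\ref{lem:trunc} and contraction, truncating the balls changes the robust value by at most $\theta/\log\Lambda\le\eps/8$. Take $\lambda=2^{12}\delta$, which is at most $\gamma$ for large $C_0$. Let $J=k$ be the least integer with $2\varrho^{k/2}\le\eps/8$. Apply Proposition~\ref{prop:inexact} and \eqref{eq:clock} to the truncated balls, with $\xi_i=\omega$. The bias of the output is at most $\eps/8+\eps/8+\eps/32\le\eps/2$.

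\paragraph{Number of samples.}
In both cases $k=O(K)$ and $d_k\le\eps/8$. By Chebyshev's inequality, the output is $\eps$-accurate with probability at least $15/16$. The maximal expected cost $C_i$ of a call to $\widehat V_i$ satisfies $1+C_i\le3HM_in_i(1+C_{i-1})$, and calls to $\widehat V_0$ are free. Thus
\[
\log(1+C_k)=O\Big(\sum_i\log\Lambda_i+k\log\frac{HB}\eps\Big).
\]
Aborting at four times this bound on the expected cost adds at most $1/4$ to the failure probability. This proves the upper bound in part (i). For part (ii), note also that $\log B=O(K)=O(\theta/\eps+\log(H/\eps))$ by \eqref{eq:K}.

\subsection{Lower Bound from Rare Transitions}

Let $\kl$ denote the binary KL divergence, and define
\[
\psi(a):=\max\{t\in[0,1]:\kl(t\|a)\le\delta\}.
\]
This is the largest probability that the adversary can give to an event of nominal probability $a$. It is nondecreasing in $a$, and $\psi(0)=0$. For $t\ge a>0$, we have
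\begin{equation}\label{eq:kl}
t\log(t/a)-t+a\le\kl(t\|a)\le t\log(t/a).
\end{equation}

Take a state with reward $h$ that moves to an absorbing state of reward $0$ with probability $a$, and otherwise stays put. Its robust value is $h/(h+\gamma\psi(a))$. Let $t:=8\eps h$ and $a:=te^{-\delta/t}$. Then $\psi(a)\ge t$ by \eqref{eq:kl}, so the value is below $1-2\eps$. With $a=0$, the value is $1$. An algorithm using $N$ samples distinguishes these two models with advantage at most $Na$, and it needs advantage $1/3$. Hence
\begin{equation}\label{eq:rare}
\log N\ge\frac\theta{8\eps}+\log\frac H{24\eps}.
\end{equation}

\subsection{Lower Bound from Nesting}

\paragraph{The gadget.}
Let $m\ge3$, and let $\ell$ be a multiple of $m$ with $\delta\ell\le m$. Fix a rational $p\in[\delta,1.1\delta]$. Take an $n$-ary tree of depth $\ell$, where $n$ is large and $np/m$ is an integer. Split the $\ell$ levels of edges into blocks of $m$ consecutive levels. Mark edges at random in one of two ways.
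\begin{itemize}
\item \emph{Type 1.} Every internal node marks a uniformly random subset containing a fraction $p/m$ of its outgoing edges.
\item \emph{Type 0.} Each block selects one uniformly random level. At that level, every node marks a uniformly random subset containing a fraction $p$ of its outgoing edges. No other edges are marked.
\end{itemize}
All choices are independent. A leaf has label $1$ if its path contains a marked edge, and label $0$ otherwise.

\begin{lemma}\label{lem:gadget}
Let $Mp\le1/2$, and let $n$ be large enough. For any strategy that adaptively reads at most $M$ labels, the laws of the transcript under the two types are within total variation distance $4M^2\delta$.
\end{lemma}

\begin{proof}
Let each query reveal all marks on the path to the leaf. At most $M\ell$ edges are examined. As $n\to\infty$, we may therefore treat the marks as independent given the selected levels, with an error that vanishes uniformly over strategies.

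Let $a:=p/m$ and $u:=Mp$. The likelihood ratio of type $0$ to type $1$ is a product over blocks. Consider a block with $\nu_t\le M$ examined edges at level $t$, and let $\nu:=\sum_t\nu_t$, so that $a\nu\le u$. If no examined edge is marked, its factor is
\[
\frac{m^{-1}\sum_t(1-p)^{\nu_t}}{(1-a)^\nu}\ge\frac{1-a\nu}{1-a\nu+(a\nu)^2/2}\ge1-u^2.
\]
If exactly one is marked, at level $t$, its factor is $(1-p)^{\nu_t-1}/(1-a)^{\nu-1}\ge1-u$. Under type $1$, the block shows a mark with probability at most $u$, and two or more marks with probability at most $u^2/2$.

The total variation distance is the type-$1$ mean of $(1-\text{ratio})_+$. It is thus at most $(\ell/m)(u^2+u^2+u^2/2)$. Since $\ell/m\le1/\delta$, this is less than $3.1M^2\delta$.
\end{proof}

\paragraph{The instances.}
A depth-$0$ instance of type $b\in\{0,1\}$ is a single state. It moves deterministically to a bad absorbing state if $b=1$, and to a good absorbing state if $b=0$. A depth-$j$ instance of type $b$ is a gadget of type $b$ in which each node moves to a uniformly random child. Each leaf is the root of an independent depth-$(j-1)$ instance whose type is the label of that leaf. The reward is $0$ at the bad state and $h$ elsewhere.

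Only the transitions out of depth-$0$ instances are unknown. They form a table of bits, and one sample reveals at most one entry.

Every path from the root is absorbed after exactly $j\ell+1$ steps. So the robust value of the root is $1-\gamma^{j\ell+1}w_{j,b}$, where $w_{j,b}$ is the largest probability with which the adversary can reach the bad state. Define
\[
g_1:=1-\big(1-\psi(p/m)\big)^\ell,\qquad g_0:=1-\big(1-\psi(p)\big)^{\ell/m},
\]
and suppose $g_1>g_0$. We claim that $w_{j,b}$ does not depend on the random choices and that
\[
w_{j,b}=w_{j-1,0}+g_b\,(w_{j-1,1}-w_{j-1,0}),\qquad w_{0,b}=b.
\]
Indeed, by induction $w_{j-1,1}>w_{j-1,0}$, so the adversary maximizes the probability of crossing a marked edge in the top gadget. That maximum is $g_b$ for every realization of the marks. The robust values of the two types therefore differ by
\begin{equation}\label{eq:gap}
\gamma\chi^j,\qquad\chi:=\gamma^\ell(g_1-g_0).
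\end{equation}
By \eqref{eq:kl}, $\psi(p/m)\ge\delta/\log m$ and $\psi(p)\le ep\le3\delta$. Hence
\begin{equation}\label{eq:g}
g_1\ge1-e^{-\delta\ell/\log m},\qquad g_0\le3\delta\ell/m.
\end{equation}

\begin{lemma}\label{lem:compose}
Suppose that $M$ label queries distinguish the two gadget types with advantage at most $\eta$. Then $N$ table queries distinguish the two types of depth-$j$ instance with advantage at most $N(\eta+1/M)^j$.
\end{lemma}

\begin{proof}
Call a pair of random tables, indexed by $b\in\{0,1\}$, \emph{$\alpha$-hidden} if some randomized procedure answers queries as follows. It starts without knowing $b$ and may read $b$ at any time. For each $b$ and each querying strategy, its answers have the law of the type-$b$ table, and
\[
\Pr(\text{it reads }b)\le\alpha\,\E[\text{number of queries}].
\]
Before reading $b$, the procedure behaves identically under both types. So $N$ queries give advantage at most $\alpha N$.

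We first show that the gadget labels are $\alpha$-hidden with $\alpha:=\eta+1/M$. For a transcript $T$, let $\mu_b(T)$ be the probability that a type-$b$ gadget agrees with $T$, and let $\mu:=\min\{\mu_0,\mu_1\}$. While it has not read $b$, the procedure answers the next query with $v$ with probability $\mu(Tv)/\mu(T)$. These probabilities sum to at most one, and with the remaining probability it reads $b$. For that query and all later ones, it answers $v$ with probability proportional to $\mu_b(Tv)-\mu(Tv)$.

Fix a deterministic strategy that makes at least one query. By induction, a transcript $T$ occurs with probability $\mu_b(T)$, and it occurs with $b$ unread with probability $\mu(T)$. The probability of reading $b$ within the first $M$ queries thus equals the total variation distance between the truncated transcripts, which is at most $\eta$. By Markov's inequality, the probability of more than $M$ queries is at most $\E[\text{number of queries}]/M$. Averaging covers randomized strategies and proves the claim.

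We now show that depth-$j$ tables are $\alpha^j$-hidden. This is trivial for $j=0$. For $j\ge1$, run an independent depth-$(j-1)$ procedure at every leaf. When one of them reads its type, pass that request to the gadget procedure as a label query.

The gadget procedure faces a querying strategy, so replacing it by an actual table of labels does not change the law of the interaction below it. Given the labels, each leaf procedure also faces a querying strategy. Replacing these procedures by actual tables, one at a time, shows that the answers have the correct law. The expected number of label queries is at most $\alpha^{j-1}$ times the expected number of table queries. The bound for the gadget procedure supplies one more factor $\alpha$.
\end{proof}

Take $M:=\lceil\delta^{-1/3}\rceil$. For large $C_0$, Lemma~\ref{lem:gadget} gives $\eta+1/M\le17\delta^{1/3}\le\delta^{1/4}$. If $\chi^j\ge8\eps$, the gap \eqref{eq:gap} exceeds $2\eps$, so an accurate estimator distinguishes the types with advantage $1/3$. Lemma~\ref{lem:compose} then yields
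\begin{equation}\label{eq:nest}
\log N\ge\frac j4\log\frac1\delta-\log3,\qquad j:=\Big\lfloor\frac{\log(1/(8\eps))}{\log(1/\chi)}\Big\rfloor.
\end{equation}

\paragraph{Choice of parameters.}
Assume $\delta\le H^{-2/3}$, which holds in part (i). Let $\theta_0$ be a large absolute constant.

If $\theta\le\theta_0$, take $m=64$ and let $\ell$ be a multiple of $64$ in $[H'/2,H']$, where $H':=\min\{H,1/\delta\}$. Then \eqref{eq:g} gives $g_1-g_0\ge\delta\ell/14$, and $\gamma^\ell\ge1/4$. Hence $\chi\ge\min\{\theta,1\}/120$ and $j+1=\Omega(K)$.

If $\theta>\theta_0$, take $m=\lceil\theta^2\rceil$. Since $\delta m\le2$, there is a multiple $\ell$ of $m$ with $3\log^2\theta\le\delta\ell\le4\log^2\theta$. Then \eqref{eq:g} gives $g_1\ge1-1/\theta$ and $g_0\le1/\theta$. Also $\gamma^\ell\ge e^{-2h\ell}\ge e^{-8\log^2\theta/\theta}$. Hence $\log(1/\chi)\le9\log^2\theta/\theta$ and $j+1=\Omega(K/\log^2\theta)$.

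\subsection{Concluding Theorem~\ref{thm:samples}}

The bound $\log N=\Omega(\theta/\eps)$ follows from \eqref{eq:rare}, which also gives $\log N\ge\log H$. If $\delta\le H^{-2/3}$, combining this with \eqref{eq:nest} gives $\log N=\Omega((j+1)\log H)$. This proves part (ii).

In part (i), we have $j+1=\Omega(K)$, and \eqref{eq:rare} gives $\log N=\Omega(\theta/\eps+\log(H/\eps))$. It remains to show that $j\log(H/\eps)=O(\log N)$. Note that $H\le1/\delta$. If $\eps\ge\delta^2$, then $\log(H/\eps)\le3\log(1/\delta)$, and \eqref{eq:nest} applies. If $\eps<\delta^2$, then $H\le\eps^{-1/2}$. Moreover, $\chi\le g_1\le\ell\psi(p)\le3\theta\le1/2$, so $j=O(\log(1/\eps))$. Therefore
\[
j\log(H/\eps)=O\big(\log^2(1/\eps)\big)=O(\eps^{-1/2})=O(\theta/\eps),
\]
where the last step uses $\theta\ge\delta>\sqrt\eps$. Now \eqref{eq:rare} applies. \qed

\end{document}
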